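# Q-Matrices and Unavoidable Degeneracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real square matrix $M$ is called a Q-matrix when the system $w-Mz=q$, $w\geq0$, $z\geq0$, $w\cdot z=0$ is solvable for every $q$. It has been asserted that each Q-matrix is a limit of Q-matrices with no vanishing principal minor. This is shown to be false in every order $n\geq12$. For each such $n$ there is an integer Q-matrix with a neighborhood in which every Q-matrix is singular and has rank at most 14. Any counterexample to the assertion must be an $R_0$-matrix of degree zero. The construction also gives a $6\times6$ Q-matrix which is not a limit of interior points of the set of Q-matrices.

## 0. NOTATION

We write $E^n$ for Euclidean $n$-space, $e_i$ for its unit vectors, and $\mathbf 1$ for a vector of ones. The positive and negative parts of $x$ are $x^+,x^-\geq0$, so that $x=x^+-x^-$. The *support* of $x$ is $\{i\mid x_i\neq0\}$. Index sets used as subscripts select subvectors and submatrices.

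A *complementary cone* of $M$ is generated by $n$ vectors, the $i$th of which is $e_i$ or $-M_{\cdot i}$. The matrix $M$ is *nondegenerate* if no principal minor vanishes, or equivalently if every complementary cone has interior points.

## 1. INTRODUCTION

The linear complementarity problem $(M/q)$ asks for $w,z\in E^n$ satisfying

$$w-Mz=q,\qquad w\geq0,\quad z\geq0,\quad w\cdot z=0.$$

It is solvable for every $q$ exactly when the complementary cones cover $E^n$, and $M$ is then a *Q-matrix*. These coverings have been studied geometrically [4, 7, 11], by degree theory [1, 5], by homology [12], and through triangulations [2].

Kelly and Watson [7] confine their search for a characterization to nondegenerate matrices. They justify this in their Sec. 2 by the following assertion, attributed there to [13].

**(D)** *Each Q-matrix is a limit of nondegenerate Q-matrices.*

The assertion is plausible. The flat cones of a Q-matrix are not needed for the covering, and one expects to be able to thicken them without harm. Perturbations are known to require care: the nondegenerate Q-matrices of order 4 do not form an open set [6, 7], and the signs of all minors do not decide whether a matrix is a Q-matrix [10]. But (D) requires only that *some* perturbations succeed, and we know of no earlier counterexample.

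We prove that (D) fails for all $n\geq12$, and by a wide margin. There is an integer Q-matrix of order $n$ such that **every sufficiently close Q-matrix has rank at most $\min(n-1,14)$.** Thus a small motion of its columns can preserve the covering only if all but $O(n^{14})$ of the $2^n$ cones stay flat. The theory of Q-matrices therefore cannot be reduced to the nondegenerate case, or even to the nonsingular case, by approximation.

As in the example of [7], the covering has gaps which are only just closed. The new feature is that several gaps oppose one another, so that a perturbation which closes one more firmly opens another. We use the complementary paths of Lemke [8], in the general form of [3]. The opposition of the gaps is a version of the familiar fact that parity is not a threshold function [9].

Section 2 shows where a counterexample has to lie. Section 3 prepares an auxiliary problem of low rank. The matrices are defined and shown to be Q-matrices in Sec. 4, and their neighbors are examined in Sec. 5.

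## 2. WHEN DEGENERACY CAN BE REMOVED

$M$ is an *$R_0$-matrix* if $(M/0)$ has only the zero solution. Its *degree* is then the Brouwer degree of $x\mapsto x^+-Mx^-$. We use the following standard facts [1, Chapter 6]. The $R_0$-matrices form an open set on which the degree is locally constant. A matrix of nonzero degree is a Q-matrix. If $M$ is nondegenerate and $q$ is on the boundary of no complementary cone, then the degree has the parity of the number of cones containing $q$.

**PROPOSITION 1.** *Unless $M$ is an $R_0$-matrix of degree zero, it is a limit of nondegenerate matrices interior to the set of Q-matrices.*

*Proof.* The case of nonzero degree is immediate. Otherwise $(M/0)$ has a solution with $z\neq0$. Let $\alpha$ be the support of $z$. After a small perturbation preserving $M_{\alpha\alpha}z_\alpha=0$, the matrix $M_{\alpha\alpha}$ has rank $|\alpha|-1$ and $(Mz)_i>0$ for $i\notin\alpha$. The matrix $N$ with columns $-M_{\cdot i}$ for $i\in\alpha$ and $e_i$ for $i\notin\alpha$ then has rank $n-1$ and a positive null vector.

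These two properties persist nearby on the hypersurface $\det M_{\alpha\alpha}=0$, which is smooth there. The principal minors are distinct irreducible polynomials, so we may also assume that no other one vanishes.

Choose $q$ outside the span of every $n-1$ columns of $(I,-M)$. Then $\operatorname{adj}(N)q$ is a nonzero multiple of the positive null vector. By Cramer's rule, the perturbed cone belonging to $\alpha$ contains $q$ on exactly one side of the hypersurface. Membership of $q$ in the other cones does not change. On one side, therefore, the nearby matrices are nondegenerate and have odd degree. ∎

## 3. PRELIMINARIES ON FRAMES

Let $G$ be a rational matrix with $m$ columns whose first row consists of ones. Call $\beta\subset\{1,\dots,m\}$ *independent* if the corresponding columns of $G$ are linearly independent. Let $c_1,\dots,c_g\in E^m$ be linearly independent nonnegative rational vectors, with supports $J_1,\dots,J_g$ and linear span $C$.

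**DEFINITION.** These data form an *$(m,g)$-frame* if

* (F1) $Gc_j=e_1$ for every $j$;
* (F2) $J_j\cup\{i\}$ is independent for all $i$ and $j$;
* (F3) every vector of $C$ with independent support is a multiple of some $c_j$.

**LEMMA 2.** *There is an $(m,3)$-frame for every $m\geq6$, and an $(m,m-6)$-frame for every $m\geq9$.*

*Proof.* For the first assertion take $c_j=(e_{2j-1}+e_{2j})/2$, $j=1,2,3$. Give $G$ the rows $\mathbf 1$, $e_1-e_2$, $e_3-e_4$, $e_5-e_6$, and $e_i$ for $7\leq i\leq m$. A set is independent exactly when it contains at most one of $J_1,J_2,J_3$, and (F1)–(F3) follow.

For the second put $g=m-6$ and

$$J_j=\{j,\ j+1,\ j+3,\ j+5,\ j+6\},\qquad j=1,\dots,g.$$

Two of these sets share at most two elements, and each has an element larger than all elements of its predecessors. Hence any $r\geq2$ of them have a union of size at least $r+6$.

Regard the $5g$ entries of the $c_j$ on their supports as parameters. Fix $r\geq2$ of the vectors and $r$ positions in the union of their supports. Consider a combination of these vectors whose coefficients are all nonzero, the first being 1. Its vanishing in the chosen positions imposes $r$ independent linear conditions on the parameters, while only $r-1$ coefficients are free. The parameters for which such a combination exists thus form a semialgebraic set of dimension less than $5g$.

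Choose positive rational parameters outside these finitely many sets, and scale so that $\mathbf 1\cdot c_j=1$. A combination involving $r\geq2$ of the vectors then has at least $(r+6)-(r-1)=7$ nonzero entries. In particular the $c_j$ are linearly independent.

Let $G$ have first row $\mathbf 1$ and five further rational rows chosen generically from $C^\perp$. Then (F1) holds. So does (F3), since independent sets have at most six elements.

Finally let $\alpha=J_j\cup\{i\}$ with $i\notin J_j$. The vectors of $C$ supported in $\alpha$ are the multiples of $c_j$. Consequently the restrictions to $\alpha$ of the vectors of $C^\perp$ fill the five-dimensional space orthogonal to $(c_j)_\alpha$. Five generic rows give a basis of this space, and $\mathbf 1$ is not in it. This proves (F2). ∎

Fix a frame and put $D=G^\top G$. Then $Dc_j=\mathbf 1$, and $D_{\beta\beta}$ is positive definite when $\beta$ is independent. For nonempty independent $\beta$, let $d_\beta$ be the vector supported in $\beta$ with $(Dd_\beta)_\beta=\mathbf 1$.

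**LEMMA 3.** *There is a rational vector $k\in C^\perp$ with the following properties.*

(a) *$|k\cdot d_\beta|\geq2^{m+2}$ for every nonempty independent $\beta$ containing no $J_j$.*

(b) *If $i\notin J_j$, and $\zeta$ is supported in $J_j\cup\{i\}$ with $(D\zeta)_{J_j}=0$ and $k\cdot\zeta=0$, then $\zeta=0$.*

*Proof.* By (F3), none of the vectors $d_\beta$ in (a) belongs to $C$. In (b), the support condition and $(D\zeta)_{J_j}=0$ define a line. If that line lay in $C$, it would contain some $c_l$ by (F2) and (F3), contrary to $Dc_l=\mathbf 1$. We thus have finitely many vectors outside $C$. Choose a rational $k\in C^\perp$ orthogonal to none of them, and multiply it by a large integer. ∎

For $p\in E^m$ and real $\lambda$, consider the problem

$$v-Dy=p+\lambda\mathbf 1,\qquad v\geq0,\quad y\geq0,\quad v\cdot y=0. \tag{1}$$

**LEMMA 4.** (a) *Problem (1) always has a solution, and $v$ and $Gy$ are unique. For fixed $p$, the function $\varphi(\lambda)=3c_1\cdot v$ is nondecreasing and has Lipschitz constant 3.*

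(b) *For $p$ outside a finite union of hyperplanes, $y$ is unique for every $\lambda$. The function $\psi(\lambda)=k\cdot y$ is then continuous and piecewise linear, with at most $2^m$ pieces and a Lipschitz constant independent of $p$. There are $\lambda_0\in[-\infty,\infty)$ and a real $\lambda_1\geq\lambda_0$ such that:*

* *for $\lambda\leq\lambda_0$, $\psi$ is constant, its value being given by one of finitely many linear functions of $p$;*
* *between $\lambda_0$ and $\lambda_1$, every slope of $\psi$ has absolute value at least $2^{m+2}$;*
* *for $\lambda\geq\lambda_1$, $y=0$ and $\varphi$ has slope 3.*

*Proof.* (a) Since $y\cdot Dy\geq(\mathbf 1\cdot y)^2$, the function $\frac12y\cdot Dy+(p+\lambda\mathbf 1)\cdot y$ attains its minimum on $y\geq0$. A minimizer solves (1).

Put $r=Gy+\lambda e_1$, so that $v=p+G^\top r$. For two solutions, possibly with different values of $\lambda$, complementarity gives $\Delta y\cdot\Delta v\leq0$. This says

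$$\|\Delta r\|^2\leq\Delta\lambda\,(e_1\cdot\Delta r).$$

Since $c_1\cdot\Delta v=e_1\cdot\Delta r$, the assertions follow.

(b) Let $\beta(\lambda)=\{i\mid v_i=0\}$. If $\zeta$ is supported in this set and $G\zeta=0$, then $\zeta\cdot p=\zeta\cdot v=0$. By excluding one hyperplane for each dependent set, we ensure that $\beta(\lambda)$ is always independent. Then $y$ is unique. Being locally bounded, it is also continuous in $\lambda$.

By convexity, each value of $\beta(\lambda)$ is taken on an interval. On that interval $y_\beta=-D_{\beta\beta}^{-1}(p_\beta+\lambda\mathbf 1)$, so $\psi$ has slope $-k\cdot d_\beta$, or slope zero if $\beta$ is empty. The empty set occurs exactly for $\lambda>\lambda_1=\max_i(-p_i)$.

If $\beta(\lambda)\supset J_j$, then $(y+\mu c_j,v)$ solves (1) at $\lambda-\mu$ for every $\mu\geq0$. Thus $\beta$ and $\psi$ are constant to the left of $\lambda$, where $\psi=-k_\beta\cdot D_{\beta\beta}^{-1}p_\beta$. Let $\lambda_0$ be the supremum of all such $\lambda$, and apply Lemma 3(a). ∎

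## 4. A FAMILY OF Q-MATRICES

Let $n=m+6$. For $x\in E^n$ write

$$
\begin{aligned}
s&=x_1+x_2,& t&=x_1-x_2,& h&=|x_1|+|x_2|,& u&=|x_1|-|x_2|,\\
S&=x_3+x_4,& T&=x_3-x_4,& H&=|x_3|+|x_4|,& U&=|x_3|-|x_4|.
\end{aligned}
$$

Then

$$h=\max(|s|,|t|),\qquad |u|=\min(|s|,|t|),\qquad hu=st,$$

and likewise for the capital letters. In particular, if $|t|<h$, then $s=\sigma h$ and $u=\sigma t$, where $\sigma$ is the sign of $s$.

Informally, the first two variables trace a cone over a self-crossing quadrilateral in $(h,t,u)$-space. Its two sheets $u=\pm t$ cross along a ray. The next two variables supply the saddle $U$. When the saddle sits at the crossing, each sheet covers just what the other misses. Separating the sheets in one direction opens a gap, and the signs of $x_5,x_6$ decide which direction that is. The last $m$ variables reproduce this situation in many different cones.

To be precise, let $\epsilon>0$ be rational and put

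$$y=(x_7^+,\dots,x_n^+),\qquad v=(x_7^-,\dots,x_n^-),\qquad \lambda=H+\epsilon s.$$

Define $F:E^n\to E^n$ by

$$
\begin{aligned}
F_1&=h-H-3c_1\cd v,\\
F_2&=t-\tfrac12T-2S,\\
F_3&=u-4|x_6|+k\cdot y,\\
F_4&=U+\epsilon\,k\cdot y,\\
F_5&=x_5-S-\epsilon s,\\
F_6&=x_6-|x_5|-2\epsilon s,\\
(F_7,\dots,F_n)&=v-Dy-\lambda\mathbf 1,
\end{aligned}
$$

where the last term of $F_1$ is the inner product $3c_1\cdot v$ of Lemma 4. There are rational matrices $A,B$ with $F(x)=Ax^++Bx^-$.

We take $\epsilon$ sufficiently small in terms of the frame and $k$. The constants implied by $O(\cdot)$ depend only on the frame and $k$.

**LEMMA 5.** *Suppose that $x\neq0$ and $F_i(x)=0$ for all $i\neq3$. Then $H>0$ and $|t|<h$. Either $S=0$ and $F_3(x)$ has the sign of $sT$, or $T=0$ and $F_3(x)<0$. In particular, $F$ vanishes only at the origin. Moreover, $B$ is nonsingular.*

*Proof.* The pair $(y,v)$ solves (1) with $p=0$. If $\lambda<0$, then $(-\lambda c_1,0)$ is also a solution, so $v=0$. But then $h=H$ and $\lambda\geq(1-\epsilon)H\geq0$, a contradiction.

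Hence $\lambda\geq0$, and $(0,\lambda\mathbf 1)$ is a solution. This gives $v=\lambda\mathbf 1$ and $Gy=0$, so $y=0$. Now $h=4H+3\epsilon s$. If $H=0$, then $x=0$. Thus $H>0$ and $|t|\leq\frac52H<h$.

From $F_4=0$ we get $ST=0$. Also

$$F_3(x)=\sigma\left(\tfrac12T+2S\right)-4|S|+O(\epsilon)H,$$

which has the stated signs.

To solve $Bw=0$, substitute $x=-w$, $y=0$ in the formulas and replace $|x_i|$ by $w_i$. Then $s=-h$, $u=-t$, $S=-H$, $U=-T$. The equations give $T=0$ and $v=\lambda\mathbf 1$, followed by $(1+3\epsilon)h=4H$ and $6H=4\epsilon h$. Hence $h=H=0$, and so $w=0$. ∎

Put $M=-B^{-1}A$. The equation $F(x)=q$ is the problem $(M/B^{-1}q)$, with $z=x^+$ and $w=x^-$.

**THEOREM 6.** *For all sufficiently small $\epsilon$, $M$ is a Q-matrix.*

*Proof.* The image of $F$ is a finite union of closed cones. If it is not $E^n$, we can choose $q$ outside it and outside any finite union of hyperplanes. We require that:

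(i) after deletion of the third row, $q$ is not a linear combination of $n-2$ columns of $(A,B)$;

(ii) Lemma 4(b) applies to $p=(q_7,\dots,q_n)$;

(iii) $q_4\neq\epsilon\psi(\lambda_0)$, if $\lambda_0$ is finite.

Let

$$Z=\{x\mid F_i(x)=q_i\text{ for all }i\neq3\},\qquad R=F_3-q_3 .$$

By (i), a point of $Z$ has at most one zero coordinate, and $Z$ meets each orthant in a segment, a ray, or the empty set. Exactly two such edges meet at each endpoint. Thus the components of $Z$ are closed polygons and polygonal lines with two unbounded edges. Since $q$ is not covered, $R$ has constant sign on each component.

On $Z$ we have

$$h=q_1+H+\varphi(\lambda),\qquad t=q_2+\tfrac12T+2S,\qquad U=q_4-\epsilon\psi(\lambda). \tag{2}$$

*Step 1: a path joining the two sheets.* Given signs $\sigma,\tau$ and a number $H>0$, impose

$$s=\sigma h,\qquad T=\tau H,\qquad S=\tau U,\qquad \lambda=H+\epsilon\sigma h$$

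in (2). Since $3\epsilon<1$, the first equation determines $h$ uniquely and continuously in $H$. The others then determine $S$ and $t$. Whenever $|S|\leq H$ and $|t|\leq h$, these values determine a point $P_{\sigma\tau}(H)$ of $Z$.

For large $H$ we have $\psi(\lambda)=0$, and $h$ grows at a rate close to 4. The two inequalities then hold, and $P_{\sigma\tau}(H)$ runs along an unbounded edge. By Lemma 5, $R$ has sign $\sigma\tau$ there.

Conversely, the direction of any unbounded edge satisfies the hypothesis of Lemma 5. If $R>0$ on the edge, this direction has $S=0$ and $sT>0$, so the distant points of the edge have the form $P_{\sigma\sigma}(H)$. Hence $R$ is positive on exactly two unbounded edges. They must belong to one component $\Gamma$.

Along $\Gamma$, both $s$ and $T$ pass from $+\infty$ to $-\infty$, while $S$ is bounded. We shall show that $s$ cannot vanish on $Z$.

*Step 2: normalization.* Both $x_3=(S+T)/2$ and $x_4=(S-T)/2$ change sign on $\Gamma$. Choose $x',x''\in\Gamma$ with $x_3'=0$ and $x_4''=0$. With the corresponding notation, $U'=-H'$ and $U''=H''$, so

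$$-H'+\epsilon\psi(\lambda')=q_4=H''+\epsilon\psi(\lambda''). \tag{3}$$

If $\lambda',\lambda''\leq\lambda_0$, this gives $H'=H''=0$ and contradicts (iii). Thus $\lambda_0<\max(\lambda',\lambda'')$.

By (i), $h>0$ on $Z$. Multiply $q$ by a positive number so that $\max(h',h'')=1$. Then $|\lambda'-\lambda''|\leq H'+H''+2\epsilon$, and (3) gives $H'+H''=O(\epsilon)$. Hence $\lambda',\lambda''=O(\epsilon)$, and $\lambda_0<1/10$.

Evaluating (2) at the one of $x',x''$ with $h=1$, we obtain

$$q_1+\varphi(0)=1+O(\epsilon),\qquad |q_2|\leq1+O(\epsilon),\qquad q_4-\epsilon\psi(0)=O(\epsilon). \tag{4}$$

*Step 3: bounds for $q_2$ and $\lambda_1$.* Take any $H\geq1/10$ in the construction of Step 1. By (4) and the Lipschitz bounds, $h=O(H)$, so $\lambda=H+O(\epsilon)H>0$. Since $\varphi$ is nondecreasing,

$$h\geq1+H-O(\epsilon),\qquad S=O(\epsilon)H,\qquad t=q_2+\tfrac12\tau H+O(\epsilon)H.$$

Therefore $P_{\sigma\tau}(H)\in Z$ for all $H\geq1/10$, and $R$ has sign $\sigma\tau$ at all these points.

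Put $b=-q_3-4\bigl|q_6+|q_5|\bigr|$. At $P_{\sigma\tau}(H)$,

$$R=\sigma q_2+b+\psi(H)+\tfrac12\sigma\tau H+O(\epsilon)H.$$

Using both values of $\tau$, we find $|\sigma q_2+b+\psi(H)|<H$. Using both values of $\sigma$, we conclude that

$$|q_2|<\tfrac1{10},\qquad |b+\psi(H)|<H\quad\text{for all }H\geq\tfrac1{10}. \tag{5}$$

Suppose $\lambda_1\geq1/5$. Then $[\lambda_1/2,\lambda_1]$ lies to the right of $\lambda_0$. It contains an interval of length at least $2^{-m-1}\lambda_1$ on which $\psi$ is linear. By Lemma 4(b), $\psi$ changes there by at least $2\lambda_1$, contrary to (5). Hence $\lambda_1<1/5$.

*Step 4: the contradiction.* The function $\varphi$ is nondecreasing, has Lipschitz constant 3, and has slope 3 beyond $1/5$. Thus $\varphi(\lambda)-\varphi(0)\geq3\lambda-3/5$ for every $\lambda$. At every point of $Z$, (2), (4) and (5) now give

$$(1+3\epsilon)h\geq\tfrac25-O(\epsilon)+4H,\qquad |t|\leq\tfrac1{10}+\tfrac52H.$$

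Hence $|t|<h$, and $|s|=h>0$ throughout $Z$. But $s$ changes sign on $\Gamma$. ∎

## 5. THE STRUCTURE OF THE NEIGHBORING Q-MATRICES

From now on $\epsilon\leq1/1000$ is fixed, small enough for Sec. 4.

Let $L=(A,B)$ act on vectors $X=(z,w)\in E^{2n}$. We regard $s,t,h,u,\dots$ as linear forms in $X$, reading $z_i,w_i$ for $x_i^+,x_i^-$. Thus $x_i$ means $z_i-w_i$, and $|x_i|$ is replaced by $\rho_i=z_i+w_i$. For a matrix $M'$ put $L'=(-BM',B)$. Then $M'$ is a Q-matrix exactly when each $q$ equals $L'X$ for some $X\geq0$ with $z\cdot w=0$.

Choose $j$, and let $\alpha$ be either $J_j$ or $J_j$ with one element added. Choose also signs $\theta=(\theta_5,\theta_6)$, and put

$$\pi=\theta_5\theta_6,\qquad t_0=4\theta_6(\theta_5+2)\epsilon .$$

Since $D_{\alpha\alpha}$ is nonsingular and $Dc_j=\mathbf 1$, the following holds without any restriction on signs.

*Observation.* If $y$ is supported in $\alpha$, $v_\alpha=0$, and $v-Dy=\lambda\mathbf 1$, then $y=-\lambda c_j$ and $v=0$. In particular $k\cdot y=0$.

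Take $y^0\geq0$ with support $\alpha$, and $v^0\geq0$ with support the complement of $\alpha$. For $\sigma=\pm1$ define $x^\sigma$ by

$$
\begin{gathered}
s=\sigma,\qquad t=t_0,\qquad x_3=x_4=0,\\
x_5=3\theta_5+\epsilon\sigma,\qquad x_6=3\theta_6+(\theta_5+2)\epsilon\sigma,\\
y=y^0+(200-\epsilon\sigma)c_j,\qquad v=v^0.
\end{gathered}
$$

All coordinates of $x^\sigma$ except the third and fourth are nonzero. Let $X^\sigma\in E^{2n}$ consist of its positive and negative parts. Both points have the image

$$q^*=\bigl(1-3c_1\cdot v^0,\ \ t_0,\ \ k\cdot y^0-12,\ \ \epsilon k\cdot y^0,\ \ 3\theta_5,\ \ 3\theta_6-3,\ \ v^0-Dy^0-200\,\mathbf 1\bigr).$$

**LEMMA 7.** *If $y^0$ and $v^0$ are sufficiently small, the two points $x^\sigma$ are the only solutions of $F(x)=q^*$.*

*Proof.* Suppose first that a solution has $\lambda\leq200$. Lemma 4(a) and the independence of $\alpha$ give $v=v^0$ and $y=y^0+(200-\lambda)c_j$. Therefore

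$$h=1+H,\qquad t=t_0+\tfrac12T+2S,\qquad u=4|x_6|-12,\qquad ST=0.$$

If $S=0$, then $|t|<h$, so $s=\sigma(1+H)$ and $u=\sigma t$ for some sign $\sigma$. In comparison with $x^\sigma$, the value of $u$ has changed by $H/2$ in absolute value, and that of $4|x_6|$ by at most $12\epsilon H$. Hence $H=0$.

If $T=0$, then $|t|\leq h$ gives $H\leq1+|t_0|$. Consequently $x_5,x_6$ have signs $\theta_5,\theta_6$, and $u=4\pi S+t_0s$. The identity $hu=st$ becomes

$$4\pi hS=s(2S-t_0H).$$

Thus $4H\leq(2+|t_0|)H$, and again $H=0$. In both cases the solution is one of the $x^\sigma$.

Now suppose $\lambda>200$, and put $p^0=v^0-Dy^0$. From $y\cdot v=0$ we get $(\mathbf 1\cdot y)^2\leq-p^0\cdot y$, so $\mathbf 1\cdot y\leq\|p^0\|_\infty$. We may therefore assume $|k\cdot(y-y^0)|\leq1$, which gives $\min(|S|,|T|)=|U|\leq1$.

By Lemma 4(a),

$$1+H\leq h\leq1+H+3(\lambda-200).$$

It follows that $h\leq5H$ and $H>180$. The third, fifth and sixth equations give

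$$\bigl|u-4|S|\bigr|\leq49+60\epsilon H .$$

If $|S|\leq1$, then $|t|<h$ and $|u|=|t|\geq H/2-3$. If $|T|\leq1$, then $|S|=H$ and $|u|\leq|t|\leq2H+1$. Either case contradicts the displayed bound. ∎

Fix such $y^0,v^0$. Let $W(\alpha)$ be the coordinate subspace of $E^{2n}$ on which

$$z_3=w_3=z_4=w_4=0,\qquad y\text{ is supported in }\alpha,\qquad v_\alpha=0.$$

Let $W(\alpha,\theta)$ be its subspace on which $\rho_5=\theta_5x_5$ and $\rho_6=\theta_6x_6$. Their dimensions are $n+2$ and $n$. The free coordinates of $W(\alpha,\theta)$ are exactly those used by at least one of $X^+,X^-$.

Consider the linear equation

$$L'X=\eta e_4 \tag{6}$$

in the unknowns $X$ and $\eta$. For $L'=L$ and $X\in W(\alpha)$, the observation reduces it to

$$
\begin{gathered}
y=-\epsilon sc_j,\qquad v=0,\qquad \eta=h=t=0,\\
x_5=\epsilon s,\qquad x_6=\rho_5+2\epsilon s,\qquad u=4\rho_6.
\end{gathered}
$$

The solutions form a three-dimensional space with coordinates $(s,\rho_5,\rho_6)$. Those in $W(\alpha,\theta)$ form a line, spanned by $\xi_\theta=X^+-X^-$. This vector has coordinates

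$$\bigl(2,\ 2\epsilon\theta_5,\ 2\epsilon\theta_6(\theta_5+2)\bigr). \tag{7}$$

On both subspaces the system (6) has full rank $n$, and this persists for $M'$ near $M$. The solution space over $W(\alpha)$ therefore remains three-dimensional. Over $W(\alpha,\theta)$ there is a unique solution $(\xi'_\theta,\eta_\theta)$ with $s=2$, and it tends to $(\xi_\theta,0)$ as $M'\to M$.

**LEMMA 8.** *If $M'$ is a Q-matrix sufficiently close to $M$, then $\theta_5\theta_6\eta_\theta\leq0$.*

*Proof.* Let $K^\sigma$ be the following closed cone in $E^{2n}$. The pairs $(z_3,w_3)$ and $(z_4,w_4)$ are nonnegative and complementary. The coordinates in the support of $X^\sigma$ are arbitrary real numbers, and all the others vanish.

We claim that, for $M'$ near $M$,

$$X\in K^\sigma,\quad L'X=\eta e_4,\quad (X,\eta)\neq0\qquad\Longrightarrow\qquad\sigma\pi\eta>0. \tag{8}$$

The unit vectors $(X,\eta)$ with $X\in K^\sigma$ and $\sigma\pi\eta\leq0$ form a compact set, so it suffices to prove this for $L'=L$.

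On $K^\sigma$ we have $s=\sigma h$ and $u=\sigma t$. The observation gives $v=0$ and $k\cdot y=0$, whence $h=H$ and $U=\eta$. The third equation becomes

$$\tfrac12T+(2-4\sigma\pi)S=t_0H.$$

If $\sigma\pi\eta\leq0$, then $\sigma\pi ST\leq0$, and the two terms on the left do not have opposite signs. Their sum then has absolute value at least $H/2$. This forces $H=0$, and then $X=0$ and $\eta=0$. This proves (8).

Write $\xi'_\theta=Y^+-Y^-$, where $Y^\sigma$ has the same support as $X^\sigma$ and tends to it as $M'\to M$. The vector

$$q'=L'Y^\sigma-\tfrac12\sigma\eta_\theta e_4$$

does not depend on $\sigma$, and it tends to $q^*$.

Since $M'$ is a Q-matrix, $q'=L'Y$ for some nonnegative complementary $Y$. Because $F$ vanishes only at the origin, such solutions remain bounded as $M'\to M$. By Lemma 7, their only possible limit points are $X^+$ and $X^-$. For $M'$ sufficiently close to $M$, it follows that $Y-Y^\sigma\in K^\sigma$ for one of the two signs.

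Now $L'(Y-Y^\sigma)=-\frac12\sigma\eta_\theta e_4$, and (8) gives $\pi\eta_\theta\leq0$. ∎

**LEMMA 9.** *If $M'$ is a Q-matrix sufficiently close to $M$, then $L'\xi'_\theta=0$ for all four choices of $\theta$.*

*Proof.* The four vectors (7) span $E^3$. Up to a factor, their only linear relation is

$$\sum_\theta\frac{\theta_5\theta_6}{\theta_5+2}\,\xi_\theta=0.$$

The four vectors $(\xi'_\theta,\eta_\theta)$ lie in a three-dimensional space, so they too satisfy a relation. Suitably normalized, it tends to the one displayed. Hence

$$\sum_\theta\omega_\theta\,\theta_5\theta_6\,\eta_\theta=0$$

with every $\omega_\theta>0$. By Lemma 8 no term is positive, so every $\eta_\theta$ is zero. ∎

**THEOREM 10.** *For every $n\geq12$ there is an integer $n\times n$ Q-matrix $M$ such that every Q-matrix in some neighborhood of $M$ has rank at most $\min(n-1,14)$.*

*Proof.* Construct $M$ from an $(m,g)$-frame with $m=n-6$. It is a Q-matrix by Theorem 6. There are finitely many choices of $j,\alpha,\theta$, so one neighborhood serves for all applications of Lemma 9. Let $M'$ be a Q-matrix in this neighborhood, which we shall shrink finitely many times.

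Fix $\theta=(1,1)$. For each $j$, Lemma 9 supplies a vector

$$\Xi_j\in W(J_j,\theta),\qquad L'\Xi_j=0,\qquad s(\Xi_j)=2.$$

We claim that its $v$-part is zero. Let $i\notin J_j$. Lemma 9 also supplies a null vector $\Xi_{ji}\in W(J_j\cup\{i\},\theta)$ with $s=2$. Both vectors belong to

$$W^*=W(J_j,\theta)+W(J_j\cup\{i\},\theta).$$

The unperturbed map $L$ has a one-dimensional kernel in $W^*$. Indeed, for a vector of this kernel, $\zeta=y+\epsilon sc_j$ is supported in $J_j\cup\{i\}$ and satisfies

$$(D\zeta)_{J_j}=v_{J_j}=0,\qquad k\cdot\zeta=0,$$

the second equation coming from $F_4$. Lemma 3(b) gives $\zeta=0$. So the vector lies in $W(J_j,\theta)$, where the kernel is a line.

The kernel of $L'$ in $W^*$ consequently has dimension at most one, and $\Xi_j=\Xi_{ji}$. The latter vector has $v_i=0$. This proves the claim.

Since $\theta=(1,1)$, the only $w$-coordinates of $\Xi_j$ which can be nonzero are now $w_1$ and $w_2$. The $y$-part of $\Xi_j$ is close to $-2\epsilon c_j$, so $\Xi_1,\dots,\Xi_g$ are linearly independent. Their span therefore contains a subspace of dimension at least $g-2$ on which $w=0$. On this subspace $BM'z=0$. Thus

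$$\operatorname{rank}M'\leq n-g+2.$$

By Lemma 2 we may take $g=3$ for $12\leq n\leq14$, and $g=n-12$ for $n\geq15$. These choices give the stated bound. Finally, multiply $M$ by a positive integer to clear denominators. ∎

**COROLLARY.** *Assertion (D) is false for every $n\geq12$. The matrix $M$ of Theorem 10 is not a limit of nonsingular Q-matrices. In particular, $M+\delta I$ is not a Q-matrix for any sufficiently small $\delta\neq0$.*

The first six variables alone already give a weaker phenomenon.

**THEOREM 11.** *There is a $6\times6$ Q-matrix which is not a limit of interior points of the set of Q-matrices.*

*Proof.* Take $m=0$, deleting all terms involving $y$ or $v$. In Lemma 5 we now have $h=H$. This excludes the alternative $T=0$, and the conclusions of that lemma remain valid. Step 1 of Theorem 6 applies with $h=q_1+H$. Equation (3) then reads $-H'=q_4=H''$, which is impossible for $q_4\neq0$. Hence $M$ is a Q-matrix.

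Lemma 7 needs only the first part of its proof, and Lemmas 8 and 9 are unchanged. For every sufficiently close Q-matrix $M'$, the vectors $\xi'_\theta$ give three independent linear relations among the eight columns $e_i$, $-M'_{\cdot i}$ with $i=1,2,5,6$. Thus the submatrix of $M'$ in rows $3,4$ and columns $1,2,5,6$ has rank at most one. No nonempty open set of matrices satisfies this condition. ∎

## 6. CONCLUSION

The flat cones in Theorem 10 could all be discarded without uncovering a point. They stay flat because other cones must continue to meet exactly, and those incidences impose linear relations on the generators. In orders $n\geq12$, a characterization of Q-matrices must therefore account for degenerate matrices in their own right. By Proposition 1, this difficulty is confined to $R_0$-matrices of degree zero.

We have not determined the least order in which (D) fails, or the least constant which can replace 14. It would also be interesting to know whether a symmetric Q-matrix can violate (D).
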